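# Two nested cuts: a counting proof of the spectral relaxation for connected subgraph detection

Claude

*Autonomous unpublished manuscript*

### Abstract

Aksoylar, Orecchia and Saligrama (2017) relax a rooted conductance constraint with parameter $\gamma>0$ to a matrix inequality with constant $\gamma^2/2$, using Cheeger's inequality. We prove their theorem from scratch, with the same constant, by counting the edges common to two nested cuts and integrating. The Cauchy–Schwarz step of the standard proof is not needed. We also prove their companion theorem, that a nonzero positive semidefinite solution of the relaxation has connected support, with one test vector in place of electrical networks and Schur complements.

### Introduction

Let $G=(V,E)$ be a finite undirected graph with degrees $d_i>0$. Fix a root $r\in V$ and a parameter $\gamma>0$. For $S\subseteq V$ containing $r$, let $G_S=(S,E_S)$ be the induced subgraph. For $T\subseteq S$, write $\partial T$ for the set of edges of $G_S$ with exactly one endpoint in $T$, and let $\mathrm{Vol}(T)=\sum_{i\in T}d_i$. The conductance constraint on $S$ is

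$$|\partial T|\ \ge\ \gamma\,\mathrm{Vol}(T)\qquad\text{for all } T\subseteq S\setminus\{r\}. \tag{1}$$

The Laplacians of $G_S$ and of the star centered at $r$ are given by

$$x^\top L_{G_S}x=\sum_{ij\in E_S}(x_i-x_j)^2,\qquad x^\top L_{\mathrm{Star}^{(r)}_S}x=\sum_{i\in S}d_i(x_i-x_r)^2 .$$

We state the results of Aksoylar et al. (2017) in the form in which their appendix proves them. The main one, on which the relaxation rests, is their Theorem 3.2.

**Theorem 1.** *If $r\in S$ and $S$ satisfies (1), then*

$$L_{G_S}\ \succeq\ \frac{\gamma^2}{2}\,L_{\mathrm{Star}^{(r)}_S}.$$

The relaxation replaces the set $S$ by a symmetric matrix $M$. Define

$$x^\top L_{G[M]}x=\sum_{ij\in E}M_{ij}(x_i-x_j)^2,\qquad x^\top L_{\mathrm{Star}^{(r)}[M]}x=\sum_{i\in V}d_iM_{ii}(x_i-x_r)^2,$$

and let $Q_\gamma(M)=L_{G[M]}-\frac{\gamma^2}{2}L_{\mathrm{Star}^{(r)}[M]}$. Theorem 1 says that (1) implies $Q_\gamma(M)\succeq0$ for $M=\mathbf 1_S\mathbf 1_S^\top/|S|$. Their Theorem 3.3 says that the relaxed constraint still forces connectivity.

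**Theorem 2.** *Let $\gamma>0$, and let $M\succeq0$ be nonzero with $Q_\gamma(M)\succeq0$. Then $\hat S=\{i:M_{ii}>0\}$ contains $r$, and $G_{\hat S}$ is connected.*

Our proofs of these two theorems use no cited result. We do not revisit the rank-one reduction or the mirror descent analysis of that paper.

### Comparison between counting across two cuts and earlier proofs

Theorem 1 is the Dirichlet form of Cheeger's inequality for graphs (Cheeger, 1970; Dodziuk, 1984; Alon, 1986). Aksoylar et al. reduce it to their Lemma 3.1, a sweep-cut version of that inequality, which contains all of the difficulty.

The simplest complete proof we know is the standard one, as in Lemma 2.2 of Lee et al. (2014). It integrates over the level sets of $x^2$ to reach the auxiliary sum $\sum_{ij}|x_i^2-x_j^2|$. To get from there to the Laplacian, it factors each term and applies Cauchy–Schwarz over the edges. It then bounds a second auxiliary sum, $\sum_{ij}(x_i+x_j)^2$, and cancels a square root. Proofs by flows (Alon, 1986; Grieser, 2005) replace the level sets by the max-flow min-cut theorem, but keep Cauchy–Schwarz.

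The proof below needs neither auxiliary sum, and it never multiplies two estimates. It rests on one observation: an edge that crosses only one of two nested cuts has an endpoint between them. This gives a linear inequality, and the theorem is its integral. The standard proof is already short, and ours is about as long. The simplification is that an edge count replaces the whole nonlinear part of the argument.

The closest earlier idea is in Lemma 2.6 and Appendix A of Kwok et al. (2013). They show that an interval of values carrying little volume must carry much energy, and they sum over a geometric sequence of intervals. Their lemma uses a case distinction and Cauchy–Schwarz, and it gives Cheeger's inequality with a weaker constant. Integration over level sets is also classical (Lieb & Loss, 2001, Theorem 1.13). What is new, to our knowledge, is that the plain count (2) below gives the full constant when it is integrated over pairs of nearby thresholds.

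For Theorem 2, the only earlier proof we know is that of Aksoylar et al. It uses a pseudoinverse, a $2|V|\times2|V|$ block matrix, two Schur complements and effective resistance. We replace all of these by the indicator of a component, which is the usual test vector for the easy direction of Cheeger's inequality. The use of matrix inequalities to encode connectivity in this detection problem goes back to Qian et al. (2014).

### Proof of Theorem 1

*Proof.* Fix $x\in\mathbb R^S$. Adding a constant to $x$ changes neither quadratic form, so assume $x_r=0$. For $t>0$ let

$$T_t=\{i\in S:|x_i|>t\}\subseteq S\setminus\{r\},\qquad v(t)=\mathrm{Vol}(T_t).$$

For $0<s<t$, let $c(s,t)$ be the number of edges in both $\partial T_s$ and $\partial T_t$. An edge in exactly one of these cuts has an endpoint in $T_s\setminus T_t$, so there are at most $v(s)-v(t)$ such edges. Together with (1), this gives

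$$2c(s,t)\ \ge\ |\partial T_s|+|\partial T_t|-\big(v(s)-v(t)\big)\ \ge\ (1+\gamma)v(t)-(1-\gamma)v(s). \tag{2}$$

Integrate (2) over the wedge $W=\{(s,t):0<s<t<(1+\gamma)s\}$.

On the left, consider an edge $ij$ with $|x_j|\le|x_i|$. It is counted only on the triangle $|x_j|\le s<t<|x_i|$, whose area is at most $\frac12(x_i-x_j)^2$. So the left side integrates to at most $x^\top L_{G_S}x$.

On the right, the slice of $W$ at fixed $t$ has length $\gamma t/(1+\gamma)$, and the slice at fixed $s$ has length $\gamma s$. Hence

$$x^\top L_{G_S}x\ \ge\ \gamma\int_0^\infty t\,v(t)\,dt-\gamma(1-\gamma)\int_0^\infty s\,v(s)\,ds\ =\ \gamma^2\sum_{i\in S}d_i\int_0^{|x_i|}t\,dt\ =\ \frac{\gamma^2}{2}\sum_{i\in S}d_ix_i^2 .$$

The last expression is $\frac{\gamma^2}{2}\,x^\top L_{\mathrm{Star}^{(r)}_S}x$. □

Three further facts can be read off from this proof.

*Sweep cuts.* Constraint (1) was applied only to the sets $T_t$. So if a vector $x$ violates the inequality of Theorem 1, then some nonempty set $T=\{i\in S:|x_i-x_r|>t\}$ with $t>0$ has $|\partial T|<\gamma\,\mathrm{Vol}(T)$. This is the constructive conclusion that Aksoylar et al. draw from their Lemma 3.1.

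*Degrees and weights.* We used only that $d_i$ is at least the degree of $i$ in $G_S$. The theorem therefore also holds when the volume and the star are both defined by degrees in $G_S$. It holds for nonnegative edge weights as well, if every edge is counted with its weight.

*The sharper constant.* For $\rho>1$, integrating (2) over $0<s<t<\rho s$ replaces the factor $\gamma^2$ by

$$(1+\gamma)\Big(1-\frac1\rho\Big)-(1-\gamma)(\rho-1)\ =\ 2-\frac{1+\gamma}{\rho}-(1-\gamma)\rho .$$

When $\gamma<1$, the choice $\rho=\sqrt{(1+\gamma)/(1-\gamma)}$ improves $\gamma^2/2$ in Theorem 1 to $1-\sqrt{1-\gamma^2}$. This is the constant in the known refinement of Cheeger's inequality (Mohar, 1989; Chung, 1997).

### Proof of Theorem 2 and a direct route to the effective resistance bound

*Proof.* The set $\hat S$ is nonempty, since $M\succeq0$ and $M\ne0$. It suffices to show that every component of $G_{\hat S}$ contains $r$. Suppose that a component $T$ does not.

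If $ij\in E$ with $i\in T$ and $j\notin T$, then $j\notin\hat S$, and so $M_{ij}^2\le M_{ii}M_{jj}=0$. Thus $\mathbf 1_T^\top L_{G[M]}\mathbf 1_T=0$, and

$$\mathbf 1_T^\top Q_\gamma(M)\,\mathbf 1_T=-\frac{\gamma^2}{2}\sum_{i\in T}d_iM_{ii}<0 .$$

This contradicts $Q_\gamma(M)\succeq0$. □

The original proof also yields an effective resistance bound, numbered (12) in Aksoylar et al. (2017). It is not needed above, but it too follows from one test vector.

Under the hypotheses of Theorem 2, fix $i\in V$ and put $L=L_{G[M]}$, $\tau=\gamma^2/2$ and $m_i=d_iM_{ii}(e_r-e_i)$. Then $L\succeq\tau L_{\mathrm{Star}^{(r)}[M]}\succeq0$. Keeping only the $i$-th edge of the star gives

$$(m_i^\top x)^2\ \le\ \frac{d_iM_{ii}}{\tau}\,x^\top Lx\qquad\text{for all }x .$$

Take $x=L^+m_i$, where $L^+$ is the pseudoinverse. Both $m_i^\top x$ and $x^\top Lx$ then equal $m_i^\top L^+m_i\ge0$. Hence $m_i^\top L^+m_i\le d_iM_{ii}/\tau$, which is their bound.
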